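\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,comma]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\x}{{\boldsymbol x}}
\newcommand{\X}{{\boldsymbol X}}
\newcommand{\G}{{\boldsymbol G}}
\newcommand{\V}{{\boldsymbol V}}
\newcommand{\B}{{\boldsymbol B}}
\newcommand{\z}{{\boldsymbol z}}
\newcommand{\e}{{\boldsymbol e}}
\newcommand{\w}{{\boldsymbol w}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bt}{{\boldsymbol t}}
\newcommand{\bbeta}{{\boldsymbol\beta}}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\bdelta}{{\boldsymbol\delta}}
\newcommand{\bDelta}{{\boldsymbol\Delta}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\sgn}{sign}

\title{Exact Minimaxity of Huber's Estimator for the High-Dimensional Penalized Regression}
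\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest worst-case error that any procedure can achieve in a linear regression with $p$ Gaussian predictors, where $p\to\infty$, $p/n\to0$, and a random fraction $r\sqrt{p/n}$ of the responses is replaced by arbitrary values. Below an explicit threshold on $r$, Huber's M-estimator with a ridge penalty is shown to be asymptotically minimax among all estimators, including the constant. The minimax error and both tuning parameters are given explicitly. Above a second threshold, a strictly better estimator is constructed. For normal errors, minimaxity holds for all $r\le2.1$. For Laplace errors the two thresholds coincide, and the least absolute deviation estimator is minimax if and only if $r\le r_*\approx3.148$. The transition comes from a spiked tensor problem contained in the residuals. The exact worst-case error of the minimum density power divergence estimator is also derived.
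\end{abstract}

\noindent\textbf{MSC2020 subject classifications}: 62F35, 62C20, 62J07.

\section{Introduction}

We consider the question of how accurate a high-dimensional regression can be when some responses are outliers. A robust penalized method involves a loss function, a robustness parameter, a penalty and a regularization parameter. One would like to know which choices are best, and whether a method of an entirely different form could do better.

\citet{MG} proposed a penalized minimum density power divergence estimator (MDPDE), based on the divergence of \citet{BHHJ}. Its parameter $\alpha$ trades efficiency for robustness. They select $\alpha$ by an estimated mean square error, following \citet{WJ}, and the regularization parameter by robust versions of $C_p$ and AIC. They assess robustness by replacing each response, with a small probability, by an arbitrary value. We ask for the best accuracy that is possible under such contamination. The answer is a benchmark for every loss, penalty and selection criterion.

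In the literature, exact answers are available in fixed dimension. \citet{H64,H68} treated a location parameter, and \citet{H83}, \citet{Bi} and \citet{Ri} treated regression under infinitesimal contamination. In growing dimension, exact minimax constants are known for clean data \citep{Pi,GGWM}. With outliers, the theory mostly concerns rates \citep{DT,Ch20,Gao}. \citet{DGKPX} recently obtained the rate $\sqrt{p/n}+\varepsilon/\sqrt{\log(e+n\varepsilon^2/p)}$ when a fraction $\varepsilon$ of the responses is drawn from arbitrary distributions depending on their own predictors. This improves on the rate of the usual M-estimators when $\varepsilon\gg\sqrt{p/n}$. It does not separate estimators when $\varepsilon\asymp\sqrt{p/n}$, which is the range where efficiency and robustness compete. \citet{DM} found an exact minimax variance for $p$ proportional to $n$, but only within the family of Huber estimators and for outliers independent of the design.

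In this paper, we determine the minimax error over all estimators for $\varepsilon\sim r\sqrt{p/n}$ with $r$ below an explicit threshold, and show that a penalized Huber estimator attains it. To our knowledge, no exact minimax result of this kind has appeared for dense regression of growing dimension with outliers. For normal errors and no penalty, it covers every Huber constant $c\ge1/3$. A threshold is unavoidable, since we also prove that the estimator is not minimax for $r>3.15$. For Laplace errors we locate the transition exactly.

The paper proceeds as follows. Section~\ref{sec:model} describes the model, and Section~\ref{sec:huber} gives the estimator and its worst-case error. Minimaxity is stated in Section~\ref{sec:minimax}. Section~\ref{sec:above} presents an algorithm that improves on the estimator above the threshold. The MDPDE is analyzed in Section~\ref{sec:dpd}, and numerical values are given in Section~\ref{sec:num}. Section~\ref{sec:conc} concludes. All proofs are in the supplementary materials.

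\section{Regression with Contaminated Responses}\label{sec:model}

Let $\x_1,\dots,\x_n\sim N(\mathbf 0,I_p)$ be the rows of $\X$, and let $z_1,\dots,z_n$ have density $f$, all independently. Each index is placed in an unobserved set $\OO$ with probability $\varepsilon$, independently of everything else. We observe $\X$ and $y_1,\dots,y_n$, where
\begin{equation}
y_i=\x_i^T\bbeta+z_i\qquad\text{for } i\notin\OO .
\end{equation}
The responses with $i\in\OO$ are arbitrary. They may be any randomized function of $(\bbeta,\X,\z,\OO)$, which we call a \emph{contamination rule}. So the positions of the outliers are random, but their values may depend on the whole sample.

We write $z$ for a generic error, $U$ for a standard normal variable, and $\mu=E|U|=\sqrt{2/\pi}$. The following conditions are assumed throughout.
\begin{itemize}
\item[(C1)] $p\to\infty$, $\tau=\sqrt{p/n}\to0$ and $\varepsilon/\tau\to r\in(0,\infty)$.
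\item[(C2)] The density $f$ is known, positive and symmetric. Its score $\ell=-f'/f$ is the sum of a nonnegative multiple of $z$ and a bounded, odd, nondecreasing function.
\item[(C3)] $\|\bbeta\|\le a\tau$, where $a\in(0,\infty]$ is fixed and $a\,E|\ell(z)|>\mu r$.
\end{itemize}
Condition (C2) covers the normal, logistic and Laplace densities. The case $a=\infty$ puts no restriction on $\bbeta$. The inequality in (C3) makes the Huber constant defined below positive.

The \emph{worst-case error} of a sequence of estimators is
\begin{equation}
\mathrm{err}(\tilde\bbeta)=\inf\Big\{t:\ \sup P\big(\|\tilde\bbeta-\bbeta\|>t\tau\big)\to0\Big\},
\end{equation}
where the supremum is over $\|\bbeta\|\le a\tau$ and all contamination rules. A sequence is \emph{minimax} if no other sequence, randomized or not, has a smaller worst-case error.

\section{The Penalized Huber Estimator}\label{sec:huber}

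For $c>0$, define
\begin{equation}
\psi=\max\{-c,\min(c,\ell)\},\qquad \chi=\ell-\psi,\qquad \lambda=a^{-2},\qquad s^2=E\psi(z)^2+\lambda .
\end{equation}
We choose $c$ as the solution of
\begin{equation}\label{eq:c}
E|\chi(z)|=\mu r s .
\end{equation}
As $c$ grows, the left side decreases strictly until it reaches zero, and the right side is nondecreasing. So (C3) gives a unique positive solution, which is continuous in $(r,\lambda)$. Let $\rho$ be a primitive of $\psi$. The penalized Huber estimator is
\begin{equation}\label{eq:huber}
\hat\bbeta\in\arg\min_{\boldsymbol b}\ \frac1n\sum_{i=1}^n\rho(y_i-\x_i^T\boldsymbol b)+\frac\lambda2\|\boldsymbol b\|^2 .
\end{equation}
Its estimating equation is
\begin{equation}\label{eq:kkt}
\sum_{i=1}^n\hat\psi_i\,\x_i=n\lambda\hat\bbeta ,
\end{equation}
where $\hat\psi_i\in[-c,c]$ is a subgradient of $\rho$ at the $i$-th residual.

\begin{theorem}\label{thm:huber}
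Under (C1)--(C3), $\mathrm{err}(\hat\bbeta)=1/s$.
\end{theorem}

In the original units, the worst-case squared error over a ball of radius $R=a\tau$ is
\[
\Big(\frac np\,E\psi(z)^2+\frac1{R^2}\Big)^{-1}.
\]
This is Pinsker's formula for a ball, with the Fisher information $E\ell^2$ replaced by $E\min(\ell^2,c^2)$.

\section{Asymptotic Minimaxity}\label{sec:minimax}

Let us define a universal constant and two signal strengths by
\begin{equation}\label{eq:K}
K_*=\inf_{0<q<1}\frac{-q-\log(1-q)}{\arcsin q-q},\qquad
K_+=\frac{E\chi(z)^2}{s^2},\qquad
K_-=\frac{\mu^2r^2}{P(|\psi(z)|=c)} .
\end{equation}
Numerically $K_*\approx6.3085$, and the infimum is attained near $q=0.85$. Equation~(\ref{eq:c}) and the Cauchy--Schwarz inequality give $K_-\le K_+$. The following theorem is our main result.

\begin{theorem}\label{thm:lower}
Assume (C1)--(C3) and $K_+<K_*$. Then, for every $t<1/s$,
\[
\inf_{\tilde\bbeta}\ \sup P\big(\|\tilde\bbeta-\bbeta\|>t\tau\big)\to1 ,
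\]
where the infimum is over all estimators. So the minimax error is $1/s$, and $\hat\bbeta$ is minimax.
\end{theorem}

When $a=\infty$, the estimator is affine equivariant. Theorems~\ref{thm:huber} and~\ref{thm:lower} then hold also for $\x_i\sim N(\mathbf 0,\Sigma)$ with an unknown nonsingular $\Sigma$, if the error is measured by $\|\Sigma^{1/2}(\tilde\bbeta-\bbeta)\|$.

The least favorable rule works as follows. It takes the direction $\w$ in which the clean data would already mislead the estimator, and pushes the fit further in that direction. An outlier receives a residual with the sign of $\x_i^T\w$ and a magnitude with density proportional to $\chi f$. This density is familiar from the fixed-dimensional theory \citep{Ri}. Under Equation~(\ref{eq:c}), the trace of $\w$ in the clean residuals cancels its trace in the outliers, for every statistic that is linear in the predictors.

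What remains is the nonlinear part of the sign function,
\begin{equation}
\kappa_*(u)=\mu^{-1}\sgn(u)-u .
\end{equation}
If $(U,U_q)$ is a standard normal pair with correlation $q$, then $E\kappa_*(U)\kappa_*(U_q)=\arcsin q-q$. The Hermite expansion of $\kappa_*$ starts at degree three. So finding $\w$ resembles finding a spike in a noisy tensor, where no estimator is correlated with the spike below a positive threshold \citep{LMLKZ,JLM}. Here the threshold is $K_*$.

\section{An Improved Estimator Above the Threshold}\label{sec:above}

A rule that comes close to the worst case of Theorem~\ref{thm:huber} must give nearly all outliers the score $c\,\sgn(\x_i^T\w)$. When there are enough outliers, this pattern reveals $\w$. Algorithm~\ref{algo} uses it to correct the fit. Here and below, $d\bv$ is the uniform probability measure on the unit sphere of $\mathbb R^p$.

\begin{algorithm}
\caption{Correction of the penalized Huber estimator}\label{algo}
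\begin{algorithmic}[1]
\State Choose a smooth bounded approximation $\kappa$ of $\kappa_*$, an odd nondecreasing Lipschitz function $\Gamma$ on $[-c,c]$, and a step size $\gamma_1>0$.
\State Compute $\hat\bbeta$ and the scores $\hat\psi_i$ from Equations (\ref{eq:huber}) and (\ref{eq:kkt}).
\State Set $H(\bv)=\tau\sum_{i=1}^n\kappa(\x_i^T\bv)\,\Gamma(\hat\psi_i)$.
\State Compute $\boldsymbol m=\int\bv\,e^{H(\bv)}d\bv\big/\int e^{H(\bv)}d\bv$.
\State Return $\hat\bbeta-\gamma_1\tau\boldsymbol m$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:above}
Assume (C1)--(C3) and $K_->K_*$. Then there are $\kappa$, $\Gamma$ and $\gamma_1$, depending only on $(f,r,a)$, for which the output of Algorithm~\ref{algo} has worst-case error strictly smaller than $1/s$.
\end{theorem}

We do not claim that Step 4 can be done in polynomial time. The next result combines the three theorems. Its decimal constants come from numerical evaluation of Equations (\ref{eq:c}) and (\ref{eq:K}).

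\begin{corollary}\label{cor}
Assume (C1)--(C3), and let $r_*=\sqrt{\pi K_*/2}\approx3.148$.
\begin{enumerate}
\item For every $f$ and $a$, the estimator $\hat\bbeta$ is not minimax if $r>r_*$.
\item For Laplace errors, $\hat\bbeta$ is a ridge-penalized least absolute deviation estimator, and it is minimax if and only if $r\le r_*$. If $f(z)=e^{-|z|}/2$ and $a=\infty$, the minimax error in this range is $1+r\sqrt{2/\pi}$.
\item For standard normal errors, $\hat\bbeta$ is minimax for every $a$ if $r\le2.1$. For $a=\infty$, it is not minimax if $r\ge2.85$.
\end{enumerate}
\end{corollary}

The second part shows that $K_*$ cannot be improved in either Theorem~\ref{thm:lower} or Theorem~\ref{thm:above}.

\section{Worst-Case Error of the MDPDE}\label{sec:dpd}

Suppose the errors are standard normal. With a known scale and a ridge penalty, the estimating equation of \citet{MG} can be written as
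\begin{equation}\label{eq:dpd}
\sum_{i=1}^n\psi_\alpha(y_i-\x_i^T\boldsymbol b)\,\x_i=n\lambda'\boldsymbol b,\qquad \psi_\alpha(z)=ze^{-\alpha z^2/2},
\end{equation}
where $\alpha>0$ and $\lambda'\ge0$ are fixed. If $a=\infty$, we take $\lambda'=0$ and read $\lambda'a$ as zero. As the loss is not convex, we consider the roots near $\bbeta$.

\begin{theorem}\label{thm:dpd}
Assume (C1)--(C3). For every sufficiently large $C$, with probability tending to one, Equation~(\ref{eq:dpd}) has a root within distance $C\tau$ of $\bbeta$. Any choice of such a root has worst-case error
\begin{equation}\label{eq:dpderr}
\frac{\sqrt{(1+2\alpha)^{-3/2}+(\lambda'a)^2}+\mu r\,(e\alpha)^{-1/2}}{(1+\alpha)^{-3/2}+\lambda'} ,
\end{equation}
and this is strictly larger than $1/s$.
\end{theorem}

In Equation~(\ref{eq:dpderr}), the clean error and the contamination bias are added directly, whereas a mean square error criterion adds their squares. The reason is that the outliers can align the bias with the sampling error. Without a penalty, both terms increase for $\alpha>1/2$, so larger values of $\alpha$ are never optimal in this model.

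\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates the formulas for normal errors and $a=\infty$. No simulation is involved. In every row $K_+<K_*$, so the fourth column is the minimax error over all estimators. The customary constant $c=1.345$ is minimax for about $0.123\sqrt{np}$ outliers. The error of the best MDPDE exceeds the minimax error by less than $1\%$ in the first row and by about $13\%$ in the last.

\begin{table}[ht]
\centering
\begin{tabular}{cccc|cc}
\hline
$c$ & $r$ & $K_+$ & Minimax error & Best $\alpha$ & Error of MDPDE\\
\hline
1.345 & 0.123 & 0.09 & 1.187 & 0.21 & 1.196\\
1 & 0.291 & 0.29 & 1.392 & 0.29 & 1.422\\
1/2 & 1.152 & 2.26 & 2.324 & 0.40 & 2.527\\
1/3 & 2.105 & 6.21 & 3.304 & 0.44 & 3.730\\
\hline
\end{tabular}
\caption{Worst-case errors in units of $\sqrt{p/n}$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conc}

We have found the exact minimax error of high-dimensional regression with contaminated responses, below an explicit level of contamination. In that range, no loss, penalty or selection criterion has a smaller worst-case error than one convex program. Above a second level the convex program is not optimal, and for Laplace errors the two levels agree.

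For normal errors and $a=\infty$, Corollary~\ref{cor} leaves the interval $2.1<r<2.85$ undecided. The minimax error above the threshold is not determined. Our lower bound also uses the freedom of the outliers to depend on the sample, so it does not apply to the independent contamination model of \citet{DGKPX}. The two kinds of contamination are known to differ in other problems \citep{CHLLN}.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{center}{\Large\bf Supplementary Materials}\end{center}

The letter $C$ denotes constants that do not depend on $n$ or $p$. All $o_P$ terms are uniform over $\bbeta$ and the contamination rules. Note that $p=n\tau^2$ and $|\OO|=n\tau(r+o_P(1))$, so $|\OO|/p\to\infty$. As $\psi\chi=c|\chi|$, Equation~(\ref{eq:c}) gives
\begin{equation}\label{eq:id}
E\psi\ell+\lambda=s^2+cE|\chi|=s(s+c\mu r).
\end{equation}

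\subsection*{Two Lemmas on Gaussian Designs}

\begin{lemma}\label{lem:tools}
Let $\X$ be an $N\times p$ standard Gaussian matrix with rows $\x_i$.

(a) If $F:\mathbb R^N\to\mathbb R$ is $1$-Lipschitz, then $E\sup_{\|\bv\|=1}|F(\X\bv)-EF(\X\bv)|^2\le Cp$.

(b) Let $N/p\to\infty$, and let $\omega_1,\dots,\omega_N$ be i.i.d.\ and independent of $\X$, with a law that may depend on $N$. Let $\kappa$ be Lipschitz, and let $\varphi(u,\omega)$ be bounded and uniformly Lipschitz in $u$. Then, for every fixed $R$,
\[
E\sup_{\|\bv\|=1,\ \|\bv'\|\le R}\Big|\frac1N\sum_{i}\kappa(\x_i^T\bv)\varphi(\x_i^T\bv',\omega_i)-E\kappa(\x_1^T\bv)\varphi(\x_1^T\bv',\omega_1)\Big|\to0 .
\]
The same holds for $\varphi=\sgn(u)\varphi_0(\omega)$ with $\varphi_0$ bounded, if $\|\bv'\|=1$. It also holds for $\varphi=\one\{\omega>u\}-\one\{\omega>0\}$ if the densities of $\omega_1$ are uniformly bounded, even when the first indicator may take any value in $[0,1]$ at ties.
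\end{lemma}

\begin{proof}
(a) We use the argument of \citet{Sch}. For unit vectors $\bv$ and $\bv'$, the vectors $\X(\bv+\bv')$ and $\X(\bv-\bv')$ are independent. Given the first, $F(\X\bv)-F(\X\bv')$ is an odd $1$-Lipschitz function of the second. So it is centered and sub-Gaussian with parameter $\|\bv-\bv'\|$. Dudley's inequality on the sphere and the bound $\mathrm{Var}\,F(\X\bv)\le1$ give the claim.

(b) The summands are uniformly sub-Gaussian. So the maximum over a net of mesh $\gamma$ has mean at most $C\sqrt{p\log(C/\gamma)/N}$. Moving to the nearest point of the net changes the expression by at most $C\gamma(1+\|\X\|_{op}^2/N)$, whose mean is $O(\gamma)$. This proves the first claim. In each discontinuous case, $|\varphi-\varphi_1|\le\varphi_2$ for bounded functions $\varphi_1,\varphi_2$ that are Lipschitz in $u$, with $\sup_{\bv'}E\varphi_2^2$ as small as we wish. Apply the first claim to $\kappa\varphi_1$ and $|\kappa|\varphi_2$.
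\end{proof}

\begin{lemma}\label{lem:lin}
Let $\kappa$ be Lipschitz with $E\kappa(U)=0$, let $g$ be bounded and nondecreasing, and fix $R$. Uniformly over $\|\bv\|=1$, $\|\bdelta\|\le R\tau$ and all $g_i$ between the left and right limits of $g$ at $z_i-\x_i^T\bdelta$,
\[
\sum_{i\notin\OO}\kappa(\x_i^T\bv)g_i=\sum_{i=1}^n\kappa(\x_i^T\bv)g(z_i)-n\,E[U\kappa(U)]\,E[g\ell]\;\bv^T\bdelta+o_P(n\tau).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tools}(b), $\sum_{i\in\OO}\kappa(\x_i^T\bv)g(z_i)=o_P(n\tau)$ uniformly. So it suffices to expand
\[
S=\sum_{i\notin\OO}\kappa(\x_i^T\bv)\{g_i-g(z_i)\}.
\]
First let $g(z)=\one\{z>t\}$. Put $\omega_i=(z_i-t)/\tau$, whose density is at most $C\tau$, and fix $M\ge1$.

The number of $i\notin\OO$ with $|\omega_i|\le M$ is $(2Mf(t)+o(1))n\tau$ in $L^1$. This is of larger order than $p$, and these $\omega_i$ are asymptotically uniform on $[-M,M]$. By Lemma~\ref{lem:tools}(b), their contribution to $S$ is
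\[
-n\tau f(t)\,E\big[\kappa(\x_1^T\bv)\max\{-M,\min(M,\x_1^T\bdelta/\tau)\}\big]
\]
plus a remainder whose supremum has mean $o(n\tau)$. As $M\to\infty$, the expectation tends uniformly to $E[U\kappa(U)]\bv^T\bdelta/\tau$.

An index with $|\omega_i|>M$ contributes only if $R|\x_i^T\bv'|\ge|\omega_i|$, where $\bv'=\bdelta/\|\bdelta\|$. So these indices contribute at most
\[
\Big(\sum_{|\omega_i|>M}\frac{\kappa(\x_i^T\bv)^2}{\omega_i^2}\Big)^{1/2}\Big(\sum_i\big(2R|\x_i^T\bv'|-|\omega_i|\big)_+^2\Big)^{1/2}
\]
in absolute value. Apply Lemma~\ref{lem:tools}(a) to each factor, conditionally on $\z$. The suprema of the two sums have means at most $C(n\tau/M+p/M^2)$ and $C(n\tau+p)$. So the supremum of the product has mean at most $Cn\tau/\sqrt M$.

Therefore $E\sup|S+nf(t)E[U\kappa(U)]\bv^T\bdelta|=o(n\tau)$ for each $t$. The same split with $M=1$ bounds this mean by $Cn\tau$ for all $t$, because $N$ nearby indices contribute at most $C(N+p)$ in mean. A general $g$ is a constant plus a mixture of such indicators with the finite measure $dg(t)$. Dominated convergence and the identity $\int f\,dg=E[g\ell]$ complete the proof.
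\end{proof}

\subsection*{Proof of Theorem \ref{thm:huber}}

Let $\V=\sum_{i=1}^n\psi(z_i)\x_i-n\lambda\bbeta$. Given $\z$, the sum is $N(\mathbf 0,\sum_i\psi(z_i)^2I_p)$. Hence
\begin{equation}\label{eq:V}
\|\V\|=n\tau\Big\{\sqrt{E\psi^2+\lambda^2\|\bbeta\|^2/\tau^2}+o_P(1)\Big\}\le n\tau\{s+o_P(1)\}.
\end{equation}
By Lemma~\ref{lem:tools}(b), $\sum_{i\in\OO}|\x_i^T\bv|=n\tau\{\mu r+o_P(1)\}$ uniformly over unit vectors. So every vector $\B=\sum_{i\in\OO}\psi_i\x_i$ with $|\psi_i|\le c$ satisfies
\begin{equation}\label{eq:B}
\|\B\|\le n\tau\{c\mu r+o_P(1)\}.
\end{equation}

Apply Lemma~\ref{lem:lin} with $\kappa(u)=u$ and $g=\psi$. At $\bbeta+\bdelta$ with $\|\bdelta\|\le R\tau$, every subgradient of $n$ times the objective in Equation~(\ref{eq:huber}) equals
\[
n(E\psi\ell+\lambda)\bdelta-\V-\B+o_P(n\tau)
\]
for some such $\B$. For large $R$, it has a positive inner product with $\bdelta$ whenever $\|\bdelta\|=R\tau$. By convexity, minimizers exist and lie inside this ball. From now on, let $\bdelta=\hat\bbeta-\bbeta$ and $\B=\sum_{i\in\OO}\hat\psi_i\x_i$. Equations (\ref{eq:kkt}) and (\ref{eq:id}) give
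\begin{equation}\label{eq:rep}
n\,s(s+c\mu r)\,\bdelta=\V+\B+o_P(n\tau).
\end{equation}
So $\|\bdelta\|\le\tau/s+o_P(\tau)$.

For the reverse inequality, take $\|\bbeta\|=a\tau$ if $a<\infty$, and set $y_i=\x_i^T\bbeta+n\sgn(\x_i^T\V)$ for $i\in\OO$. With probability tending to one, $\hat\psi_i=c\sgn(\x_i^T\V)$ for all $i\in\OO$. Then $\B^T\V/\|\V\|=n\tau\{c\mu r+o_P(1)\}$, and equality holds in Equation~(\ref{eq:V}). So $\|\bdelta\|=\tau/s+o_P(\tau)$. \qed

\subsection*{Two Lemmas on Spherical Integrals}

We use two known facts. First, Gaussian interpolation shows that two centered Gaussian fields on a finite measure space satisfy
\begin{equation}\label{eq:interp}
\Big|E\log\int e^{W_1}-E\log\int e^{W_2}\Big|\le\sup\big|\mathrm{Cov}(W_1)-\mathrm{Cov}(W_2)\big| .
\end{equation}
Second, let $\nu$ be a polynomial with nonnegative coefficients and $\nu(0)=0$. Let $W$ be a centered Gaussian field on the unit sphere of $\mathbb R^p$ with covariance $p\,\nu(\bv^T\bv')$. Then, for all $0\le t<1$ and $0<m\le1$,
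\begin{equation}\label{eq:CS}
\limsup_{p\to\infty}\frac2pE\log\int e^{W(\bv)}d\bv\le\nu(1)-(1-m)\nu(t)+\frac1m\log\Big(1+\frac{mt}{1-t}\Big)+\log(1-t).
\end{equation}
This is the upper bound in the formula of \citet{CS}, evaluated at the measure with mass $m$ at $0$ and mass $1-m$ at $t$. The formula was proved by \citet{Tal} for even mixtures and by \citet{Chen} in general. By Equation~(\ref{eq:interp}), the bound extends to power series with nonnegative summable coefficients.

For $K>0$, let us define
\[
\xi(q)=K(\arcsin q-q),\qquad \Theta(q)=\xi(q)+q+\log(1-q).
\]
The function $\xi$ is such a power series. If $K<K_*$, then $\Theta<0$ on $(0,1)$. If $K>K_*$, then $\Theta$ is positive somewhere on $(0,1)$. Let $W$ have covariance $p\,\xi(\bv^T\bv')$. For a continuous function $\Lambda$ on $[-1,1]$ and any unit vector $\w$, put
\[
\F_p(\Lambda)=\frac1pE\log\int\exp\{W(\bv)+p\Lambda(\bv^T\w)\}\,d\bv .
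\]

\begin{lemma}\label{lem:gauss}
(a) For every continuous $h$,
\[
\limsup_p\F_p(\xi+h)\le\tfrac12\xi(1)+\sup_{|q|<1}\big\{h(q)+\tfrac12\Theta(|q|)\big\}.
\]
(b) If $K>K_*$, then $\liminf_p\F_p(\xi)>\xi(1)/2$.
\end{lemma}

\begin{proof}
(a) Divide the range of $\bv^T\w$ into finitely many short intervals. By Gaussian concentration, it suffices to bound the integral over each corresponding band. Let $q$ be the point of the closed interval nearest to zero. The band has measure at most $\exp\{\frac p2\log(1-q^2)+o(p)\}$.

Replace $\bv$ by $q\w+\sqrt{1-q^2}\,\boldsymbol u$, where $\boldsymbol u$ is the normalized projection of $\bv$ on $\w^\perp$. The vector $\boldsymbol u$ is uniform. By Equation~(\ref{eq:interp}), the resulting error is an arbitrarily small multiple of $p$ when the intervals are short.

As a field in $\boldsymbol u$, $W$ is a centered random constant plus a field with mixture $\nu(t)=\xi(q^2+(1-q^2)t)-\xi(q^2)$. Apply Equation~(\ref{eq:CS}) with $m\downarrow0$ and $t=|q|/(1+|q|)$, for which $q^2+(1-q^2)t=|q|$. Up to the small error above, the band contributes at most
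\[
\tfrac12\{\xi(1)-\xi(|q|)+|q|-\log(1+|q|)\}+\tfrac12\log(1-q^2)+\xi(q)+h(q).
\]
As $\xi(q)\le\xi(|q|)$, this is at most $\frac12\xi(1)+\frac12\Theta(|q|)+h(q)$.

(b) Let $Z=\int\exp\{W(\bv)-p\xi(1)/2\}d\bv$. Then $EZ=1$, and the Cameron--Martin formula gives $E[Z\log Z]=p\{\F_p(\xi)-\xi(1)/2\}$. With $\nu=\xi$, the right side of Equation~(\ref{eq:CS}) equals $\xi(1)$ at $m=1$, and its derivative in $m$ there is $\Theta(t)$. Choose $t$ with $\Theta(t)>0$ and $m$ slightly below one. This gives $E\log Z\le-2\gamma p$ for some $\gamma>0$ and all large $p$.

By Gaussian concentration, the event $\{Z\ge e^{-\gamma p}\}$ has probability at most $e^{-\gamma'p}$ for some $\gamma'>0$. Under the law with density $Z$, it has probability at least $1-e^{-\gamma p}$. So the Kullback--Leibler divergence $E[Z\log Z]$ is at least $(1-o(1))\gamma'p-\log2$.
\end{proof}

Call $\kappa$ \emph{admissible} if it is odd and bounded, has two bounded derivatives, and satisfies $E[U\kappa(U)]=0$. Since $E[U\kappa_*(U)]=0$, admissible functions approximate $\kappa_*$ arbitrarily well in Gaussian $L^2$. Indeed, one may take an odd, smooth, compactly supported approximation and subtract a small multiple of $\sin u$.

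\begin{lemma}\label{lem:univ}
Suppose $\x_i=\x_i'+\psi(z_i)\bDelta$ with $\|\bDelta\|=O_P(\tau)$. Suppose the $\x_i'$ are independent standard Gaussian vectors, jointly independent of $(\z,\w)$, where $\w$ is a random unit vector. Let $\kappa$ be admissible, let $g$ be bounded, and assume
\begin{equation}\label{eq:cov}
\sup_q\big|E[g(z)^2]\,E[\kappa(U)\kappa(U_q)]-\xi(q)\big|\le d .
\end{equation}
Put $H_0(\bv)=\tau\sum_{i=1}^n\kappa(\x_i^T\bv)g(z_i)$. Then $H_0(\w)=o_P(p)$, and $\sup|H_0|\le Cp$ with probability tending to one. Moreover, for every continuous $\Lambda$,
\[
\Big|\frac1p\log\int\exp\{H_0(\bv)+p\Lambda(\bv^T\w)\}d\bv-\F_p(\Lambda)\Big|\le d+o_P(1).
\]
\end{lemma}

\begin{proof}
Replacing $\x_i$ by $\x_i'$ changes $H_0(\bv)$ by
\[
\tau(\bDelta^T\bv)\sum_i\kappa'(\x_i'^T\bv)\psi(z_i)g(z_i)+O_P(n\tau^3).
\]
As $E\kappa'(U)=E[U\kappa(U)]=0$, Lemma~\ref{lem:tools}(b) shows that this is $o_P(p)$ uniformly. So we may assume $\x_i=\x_i'$. By rotation invariance, we may also assume that $\w$ is fixed.

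Now $H_0$ is a sum of $n$ independent centered fields, each bounded by $C\tau$. By bounded differences, $H_0(\w)$, $\sup|H_0|$ and the logarithm of the integral have variance $O(n\tau^2)=O(p)$. Lemma~\ref{lem:tools}(a) gives $E\sup|H_0|\le Cp$. It remains to compare the means of the logarithms.

We use Lindeberg's method, as in \citet{CH}, and replace the summands one at a time by Gaussian fields with the same covariance. Write a summand as $\tau k(\bv)$, and let $\langle\cdot\rangle$ be the average under the Gibbs measure without that summand. This measure is independent of $k$. The summand contributes
\[
\log\langle e^{\tau k}\rangle=\tau\langle k\rangle+\tfrac12\tau^2\big(\langle k^2\rangle-\langle k\rangle^2\big)+O\big(\tau^3\langle|k|^3e^{\tau|k|}\rangle\langle e^{\tau|k|}\rangle\big).
\]
The means of the first two terms depend only on the covariance of $k$. The mean of the remainder is $O(\tau^3)$ for both fields. So the total error is $O(n\tau^3)=o(p)$. Equations (\ref{eq:interp}) and (\ref{eq:cov}) complete the proof.
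\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}

We show that, for finite $a$ and the prior $\bbeta\sim N(\mathbf 0,a^2I_p/n)$, there is a contamination rule under which every estimator has error at least $(1-o_P(1))\tau/s$. This suffices. Indeed, the prior built from any finite $a'<a$ gives the ball $\|\bbeta\|\le a\tau$ probability tending to one, and $s$ and $K_+$ are continuous as $a'\uparrow a$. In this proof, $\xi$ is defined with $K=K_+$.

\medskip\noindent\emph{Step 1: The contamination rule.}
Let $\G$ be the $(n+1)\times p$ matrix with rows $\x_1,\dots,\x_n$ and $-\sqrt n\,\bbeta/a$. Under the model and the prior, $\G$ is standard Gaussian and independent of $\z$. Call this law $\mathbb P$. Define the unit vector
\[
\bt=\frac{\big(\psi(z_1),\dots,\psi(z_n),\sqrt n/a\big)^T}{\sqrt n\,s_n},\qquad s_n^2=\frac1n\sum_i\psi(z_i)^2+\lambda .
\]
Let $\eta=\eta_n\to0$ slowly, as specified in Step 2, and put $b=\sqrt{1-\eta^2}\,\tau/s$.

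We construct an auxiliary law $\mathbb A$. Take $\z$ as before, a uniform unit vector $\w$ and a standard Gaussian matrix $\G'$, all independent, and set
\begin{equation}\label{eq:aux}
\G=\G'+b\sqrt n\,s_n\,\bt\w^T-(1-\eta)\,\bt\bt^T\G'(I_p-\w\w^T).
\end{equation}

The laws of $(\z,\G)$ under $\mathbb P$ and $\mathbb A$ are mutually contiguous. To see this, condition on $\z$. Under both laws, $(I-\bt\bt^T)\G$ has the same distribution and is independent of $\G^T\bt$, and $\G^T\bt$ is rotation invariant. So only the length of $\G^T\bt$ can differ. Under $\mathbb P$, $\|\G^T\bt\|-\sqrt p$ converges to $N(0,1/2)$ in total variation. Under $\mathbb A$,
\[
\|\G^T\bt\|^2=(b\sqrt n\,s_n+U)^2+\eta^2Y,
\]
where $Y$ is chi-square with $p-1$ degrees of freedom and independent of $U$. Also $b\sqrt n\,s_n=\sqrt{p(1-\eta^2)}+O_P(\tau)$. Given $(\z,Y)$, the map from $U$ to $\|\G^T\bt\|-\sqrt p$ therefore converges in probability to the identity, together with its derivative, uniformly on compact sets. So the conditional law converges to $N(0,1)$ in total variation. The two limits are equivalent measures, which proves contiguity.

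The contamination rule is as follows. Given $(\z,\G)$, draw $\w$ from its conditional law under $\mathbb A$. Put $\btheta=\bbeta+b\w$ and $u_i=\x_i^T\w$. For $i\in\OO$, set
\[
y_i=\x_i^T\btheta+\zeta_i\sgn(u_i),
\]
where the $\zeta_i$ are drawn independently from the density $2\chi f/E|\chi|$ on $(0,\infty)$. The same conditional law is appended to both $\mathbb P$ and $\mathbb A$, so the joint laws of all the variables remain mutually contiguous. It therefore suffices to work under $\mathbb A$.

We also reveal $\btheta$ to the estimator. The data are then equivalent to $D=(\tilde\G,\e)$, where $\tilde\G$ is $\G$ with its last row replaced by $-\sqrt n\,\btheta/a$, and $e_i=y_i-\x_i^T\btheta$. Equation~(\ref{eq:aux}) gives the following description, conditionally on $\w$.
\begin{itemize}
\item[(i)] The pairs $(u_i,e_i)$ are i.i.d., with $u_i\sim N(b\psi(z_i),1)$ given $z_i$. Here $e_i=z_i-bu_i$ for $i\notin\OO$, and $e_i=\zeta_i\sgn(u_i)$ for $i\in\OO$.
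\item[(ii)] $\tilde\G\w=(u_1,\dots,u_n,u_{n+1})^T$, where $u_{n+1}$ is an independent standard normal variable.
\item[(iii)] Given also $\z$ and the variables in (i) and (ii), the images under $\tilde\G$ of an orthonormal basis of $\w^\perp$ are i.i.d.\ $N(\mathbf 0,\Sigma_\bt)$, where $\Sigma_\bt=I-(1-\eta^2)\bt\bt^T$.
\end{itemize}

\medskip\noindent\emph{Step 2: A bound on the mutual information.}
We prove that
\begin{equation}\label{eq:MI}
I(\w;D)\le p\{\xi(1)/2+o(1)\}.
\end{equation}
Let $\phi$ be the standard normal density. By (i), the density of $(u_1,e_1)$ is
\[
j(u,e)=(1-\varepsilon)f(e+bu)\,\phi\big(u-b\psi(e+bu)\big)+\varepsilon\,E[\phi(u-b\psi(z))]\,f(e)\frac{|\chi(e)|+\chi(e)\sgn u}{E|\chi|}.
\]
Consider $f(e+bu)\phi(u-b\psi(e+bu))/\{f(e)\phi(u)\}$. Its derivative in $b$ at zero is $u\{\psi(e)-\ell(e)\}=-u\chi(e)$ almost everywhere. By (C2), its logarithm is at most $Cb\{1+u^2+\ell(e)^2\}$ in absolute value, and $\ell(z)$ is sub-Gaussian. By dominated convergence, the derivative exists in $L^2(\phi f)$. Likewise $E[\phi(u-b\psi(z))]/\phi(u)\to1$ in $L^2(\phi)$.

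Put $\bar f=(1-\varepsilon+\varepsilon|\chi|/E|\chi|)f$, which is a density. Equation~(\ref{eq:c}) gives $\varepsilon/E|\chi|=\tau/(\mu s)+o(\tau)$. So
\begin{equation}\label{eq:exp}
\frac{j(u,e)-\phi(u)\bar f(e)}{\phi(u)f(e)}=\frac\tau s\,\kappa_*(u)\chi(e)+O\big((\eta^2+d_n)\tau\big)\qquad\text{in } L^2(\phi f),
\end{equation}
where $d_n\to0$ does not depend on $\eta$. As $\psi$ is bounded and continuous almost everywhere, we may enlarge $d_n$ so that also $E\{\psi(e_1)-\psi(z_1)\}^2\le d_n$. We choose $\eta\to0$ such that $(d_n+1/p)/\eta^2\to0$.

For $x\ge-1$, we have $(1+x)\log(1+x)-x\le\frac12x^2\{1+\min(|x|,1)\}$. Together with $\bar f\ge(1-\varepsilon)f$, Equation~(\ref{eq:exp}) gives
\begin{equation}\label{eq:KL1}
KL(j\,\|\,\phi\bar f)\le\frac{\tau^2}2\Big\{\frac{E\kappa_*(U)^2\,E\chi^2}{s^2}+o(1)\Big\}=\frac{\tau^2}2\{\xi(1)+o(1)\}.
\end{equation}
As $E[U\kappa_*(U)]=0$, it also gives
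\begin{equation}\label{eq:cancel}
E[u_1\psi(e_1)]=O\big((\eta^2+d_n)\tau\big).
\end{equation}

Define $\tilde\bt$ in the same way as $\bt$, with $\e$ in place of $\z$. Before normalization, both vectors have length at least $\sqrt n/a$. Hence $E\|\bt-\tilde\bt\|^2\le Cd_n$. By (i), (ii) and Equation~(\ref{eq:cancel}),
\[
E(\tilde\bt^T\tilde\G\w)^2\le C\{(\eta^2+d_n)^2p+1\}=o(\eta^2p).
\]

Let $\mathbb Q$ be the law of $D$ under which the $e_i$ are i.i.d.\ with density $\bar f$ and, given $\e$, the columns of $\tilde\G$ are i.i.d.\ $N(\mathbf 0,\Sigma_{\tilde\bt})$. This law does not involve $\w$. So $I(\w;D)$ is at most the mean divergence of the conditional law of $D$ given $\w$ from $\mathbb Q$. We apply the chain rule in an orthonormal basis whose first vector is $\w$. By Equation~(\ref{eq:KL1}), the pair $(\tilde\G\w,\e)$ contributes
\[
n\,KL(j\,\|\,\phi\bar f)+\log\eta+\tfrac12(\eta^{-2}-1)E(\tilde\bt^T\tilde\G\w)^2\le p\{\xi(1)/2+o(1)\}.
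\]
By (iii) and the convexity of the divergence, each of the other $p-1$ columns contributes at most
\[
E\,KL\big(N(\mathbf 0,\Sigma_\bt)\,\|\,N(\mathbf 0,\Sigma_{\tilde\bt})\big)=\frac{(1-\eta^2)^2}{2\eta^2}E\{1-(\bt^T\tilde\bt)^2\}\le\frac{Cd_n}{\eta^2}=o(1).
\]
This proves Equation~(\ref{eq:MI}).

\medskip\noindent\emph{Step 3: Two posterior draws are nearly orthogonal.}
Fix $d>0$. Let $\kappa$ be admissible and close to $\kappa_*$, and let $g$ be $\chi/s$ truncated at a high level. Then $g$ is odd, bounded and nondecreasing. We can choose them so that Equation~(\ref{eq:cov}) holds and
\[
\Lambda(q)=r\,E[g(\zeta_1)]\,E[\kappa(U)\sgn U_q]=\frac{E[g\chi]}s\,E[\kappa(U)\kappa_*(U_q)]
\]
satisfies $\sup|\Lambda-\xi|\le d$.

Put $H(\bv)=\tau\sum_i\kappa(\x_i^T\bv)g(e_i)$, which is a function of $D$ and $\bv$. Apply Lemma~\ref{lem:lin} with $\bdelta=b\w$ to the clean observations, and Lemma~\ref{lem:tools}(b) to the outliers. Both lemmas are uniform over directions, and their conclusions in probability hold under $\mathbb A$ by contiguity. So, uniformly in $\bv$,
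\[
H(\bv)=H_0(\bv)+p\Lambda(\bv^T\w)+o_P(p).
\]
Equation~(\ref{eq:aux}) has the form required by Lemma~\ref{lem:univ}. Let $\bar H$ be $H$ truncated at $\pm Cp$, with $C$ so large that $\bar H=H$ with probability tending to one.

Let $h(q)=\min\{1,-\Theta(|q|)/2\}$. This function is continuous on $[-1,1]$, and it is positive for $q\ne0$ because $K_+<K_*$. Lemma~\ref{lem:univ}, Lemma~\ref{lem:gauss}(a) and bounded convergence give
\begin{align}
E\bar H(\w)&\ge p\{\xi(1)-d-o(1)\},\label{eq:e1}\\
E\log\int\exp\{\bar H(\bv)+p\,h(\bv^T\w)\}d\bv&\le p\{\xi(1)/2+2d+o(1)\}.\label{eq:e2}
\end{align}

Let $\w'$ be a conditionally independent copy of $\w$ given $D$. Apply the Donsker--Varadhan inequality to $\w'$, conditionally on $(D,\w)$, and take expectations:
\[
E\bar H(\w')+p\,Eh(\w^T\w')\le I(\w;D)+E\log\int\exp\{\bar H(\bv)+p\,h(\bv^T\w)\}d\bv .
\]
The pairs $(D,\w')$ and $(D,\w)$ have the same law, so $E\bar H(\w')=E\bar H(\w)$. Equations (\ref{eq:MI}), (\ref{eq:e1}) and (\ref{eq:e2}) now give $Eh(\w^T\w')\le3d+o(1)$. As $d$ is arbitrary, $\w^T\w'\to0$ in probability.

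\medskip\noindent\emph{Step 4: The error of an estimator.}
Let $\tilde\bbeta$ be any estimator, and condition on its external randomization if it has one. Let $\bv=\bv(D)$ be a unit vector parallel to $\tilde\bbeta-\btheta$, and put $M=E[\w\w^T\mid D]$. Then
\[
E(\bv^T\w)^2=E[\bv^TM\bv]\le\big(E\|M\|_F^2\big)^{1/2}=\big\{E(\w^T\w')^2\big\}^{1/2}\to0 .
\]
Since $\tilde\bbeta-\bbeta=(\tilde\bbeta-\btheta)+b\w$, we conclude that
\[
\|\tilde\bbeta-\bbeta\|^2\ge b^2\{1-(\bv^T\w)^2\}=(1-o_P(1))\,\tau^2/s^2 .
\]
By contiguity, the same holds under $\mathbb P$. \qed

\subsection*{Proof of Theorem \ref{thm:above}}

In this proof, $\xi$ is defined with $K=K_-$. By Lemma~\ref{lem:gauss}(b), there is $d>0$ with $\F_p(\xi)\ge\xi(1)/2+10d$ for all large $p$. Choose $q_0\in(0,1)$ with $\xi(q_0)\le d$.

Let $\Gamma$ be odd, nondecreasing and Lipschitz, with $\Gamma(c)=\mu r/P(|\psi(z)|=c)$, and let it vanish outside small neighborhoods of $\pm c$. Put $g=\Gamma\circ\psi$. As the neighborhoods shrink, $Eg(z)^2\to K_-$. So we can choose $\Gamma$ and an admissible $\kappa$ such that Equation~(\ref{eq:cov}) holds and
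\[
\Lambda(q)=r\,\Gamma(c)\,E[\kappa(U)\sgn U_q]=K_-\,E[\kappa(U)\kappa_*(U_q)]
\]
satisfies $\sup|\Lambda-\xi|\le d$.

We use the notation of the proof of Theorem~\ref{thm:huber}. Put $\w=\V/\|\V\|$ and $u_i=\x_i^T\w$. Let $\bt$ now be the normalized vector $(\psi(z_1),\dots,\psi(z_n))^T$, and set $\X'=\X+\bt(\boldsymbol N-\X^T\bt)^T$ with an independent $\boldsymbol N\sim N(\mathbf 0,I_p)$. Then $\X'$ is standard Gaussian and independent of $(\z,\X^T\bt)$, hence of $(\z,\w)$. Also $\x_i=\x_i'+\psi(z_i)\bDelta$ with $\|\bDelta\|=O_P(\tau)$. So Lemma~\ref{lem:univ} applies.

Fix a small $\gamma\in(0,1/2)$. The constants $C$ below do not depend on $\gamma$. All statements hold outside an event whose probability tends to zero uniformly over $\bbeta$ and the contamination rules.

Suppose first that $\|\bdelta\|\ge(1-\gamma)\tau/s$. Then Equations (\ref{eq:V}) and (\ref{eq:B}) and the triangle inequality in Equation~(\ref{eq:rep}) are all tight up to a factor $1-C\gamma$. Hence
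\[
\B^T\w\ge(1-C\gamma)\,n\tau c\mu r,\qquad \big\|\bdelta/\|\bdelta\|-\w\big\|\le C\sqrt\gamma .
\]
Since $|\hat\psi_i|\le c$, the first inequality gives
\[
\sum_{i\in\OO}|u_i|\,|\hat\psi_i-c\sgn u_i|=c\sum_{i\in\OO}|u_i|-\B^T\w\le C\gamma n\tau .
\]
By Lemma~\ref{lem:tools}(b), at most $C\sqrt\gamma\,n\tau$ outliers have $|u_i|\le\sqrt\gamma$. As $\Gamma$ is Lipschitz, it follows that
\[
\sum_{i\in\OO}|\Gamma(\hat\psi_i)-\Gamma(c)\sgn u_i|\le C\sqrt\gamma\,n\tau .
\]
Apply Lemma~\ref{lem:lin} to the clean observations and Lemma~\ref{lem:tools}(b) to the outliers. The function $H$ of Algorithm~\ref{algo} then satisfies
\[
\sup_\bv\big|H(\bv)-H_0(\bv)-p\Lambda(\bv^T\w)\big|\le C\sqrt\gamma\,p .
\]

Choose $\gamma$ so that $C\sqrt\gamma\le\min(d,q_0/4)$ for the constants above. Lemma~\ref{lem:univ} gives
\[
\frac1p\log\int e^{H(\bv)}d\bv\ge\F_p(\xi)-3d-o_P(1)\ge\frac{\xi(1)}2+7d-o_P(1).
\]
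The function $\xi$ is increasing, and $\F_p(0)\le\xi(1)/2$ by Jensen's inequality. So the same lemma also gives
\[
\frac1p\log\int_{\bv^T\w\le q_0}e^{H(\bv)}d\bv\le\F_p(0)+\xi(q_0)+3d+o_P(1)\le\frac{\xi(1)}2+4d+o_P(1).
\]
Therefore $\boldsymbol m^T\w\ge q_0-o_P(1)$. As $\|\boldsymbol m\|\le1$, we get $\boldsymbol m^T\bdelta\ge q_0\|\bdelta\|/2\ge q_0\tau/(4s)$. Take $\gamma_1=\min(\gamma/2,q_0/4)/s$. By Theorem~\ref{thm:huber},
\[
\|\bdelta-\gamma_1\tau\boldsymbol m\|^2\le\|\bdelta\|^2-\frac{\gamma_1q_0}{2s}\tau^2+\gamma_1^2\tau^2\le\tau^2\Big\{\frac1{s^2}-\frac{\gamma_1q_0}{4s}+o_P(1)\Big\}.
\]

If instead $\|\bdelta\|<(1-\gamma)\tau/s$, then $\|\bdelta-\gamma_1\tau\boldsymbol m\|\le(1-\gamma/2)\tau/s$. In both cases the error is below $\tau/s$ by a fixed factor. \qed

\subsection*{Proof of Corollary \ref{cor}}

Part 1 follows from Theorems~\ref{thm:huber} and~\ref{thm:above}, since $K_-\ge\mu^2r^2$.

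For Laplace errors, $|\ell|$ is constant. So $|\chi|$ is constant, and $K_+=K_-=\mu^2r^2$ by Equation~(\ref{eq:c}). This settles $r\ne r_*$. A contamination rule may leave some responses in $\OO$ unchanged, so the minimax error is nondecreasing in $r$. As $1/s$ is continuous in $r$, minimaxity extends to $r=r_*$. If $|\ell|=1$ and $a=\infty$, then $s=c$ and $1-c=\mu rc$, so $1/s=1+\mu r$.

For part 3, first let $a=\infty$. Then $r=E|\chi|/(\mu s)$ and $K_+=E\chi^2/E\psi^2$ both decrease in $c$. At $c=1/3$ we have $r>2.1$ and $K_+<6.22<K_*$. In general,
\[
K_+=\mu^2r^2\,E\chi^2/(E|\chi|)^2 .
\]
The logarithmic derivative of the last ratio in $c$ is $2P(|z|>c)/E|\chi|-2E|\chi|/E\chi^2$, which is nonnegative by the Cauchy--Schwarz inequality. For fixed $r$, reducing $a$ reduces $c$, and so it does not increase $K_+$. This proves the first claim.

Finally, let $a=\infty$ and $2.85\le r\le3.2$. Then $c>0.24$, so $P(|z|\ge c)<0.811$ and $K_->6.37>K_*$. Larger values of $r$ are covered by part 1. \qed

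\subsection*{Proof of Theorem \ref{thm:dpd}}

A direct calculation gives
\[
E[z\psi_\alpha(z)]=(1+\alpha)^{-3/2},\qquad E\psi_\alpha^2=(1+2\alpha)^{-3/2},\qquad \sup|\psi_\alpha|=\psi_\alpha(\alpha^{-1/2})=(e\alpha)^{-1/2}.
\]
The function $\psi_\alpha$ is a difference of two bounded, continuous, nondecreasing functions. So Lemma~\ref{lem:lin} applies to it. At $\boldsymbol b=\bbeta+\bdelta$ with $\|\bdelta\|\le C\tau$, the right side of Equation~(\ref{eq:dpd}) minus its left side is
\[
n\{(1+\alpha)^{-3/2}+\lambda'\}\bdelta-\V-\B+o_P(n\tau),
\]
where $\V$ and $\B$ are now formed from $\psi_\alpha$ and $\lambda'$. For large $C$, this continuous vector field points outward on $\|\bdelta\|=C\tau$. Brouwer's theorem gives a root inside the ball. The analogues of Equations (\ref{eq:V}) and (\ref{eq:B}) show that every such root has $\|\bdelta\|/\tau$ at most the value in Equation~(\ref{eq:dpderr}) plus $o_P(1)$.

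To attain this value, take $\|\bbeta\|=a\tau$ if $a<\infty$, and set $y_i=\x_i^T\bbeta+\alpha^{-1/2}\sgn(\x_i^T\V)$ for $i\in\OO$. The score of an outlier is then $(e\alpha)^{-1/2}\sgn(\x_i^T\V)+O(|\x_i^T\bdelta|)$. Hence $\B^T\V/\|\V\|=n\tau\{\mu r(e\alpha)^{-1/2}+o_P(1)\}$, and the bound is attained.

Finally, write $z=\psi+\chi$. The Cauchy--Schwarz inequality and Equation~(\ref{eq:c}) give
\[
E[z\psi_\alpha]+\lambda'=\big(E[\psi\psi_\alpha]+\lambda'\big)+E[\chi\psi_\alpha]\le s\sqrt{E\psi_\alpha^2+(\lambda'a)^2}+\mu rs\sup|\psi_\alpha| .
\]
The inequality is strict, because $|\psi_\alpha|$ attains its supremum at only two points. So the value in Equation~(\ref{eq:dpderr}) exceeds $1/s$. \qed

\end{document}
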